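# The Complexity of Adversarial Regression with Multiple Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

One attack is often sent to many learning systems at once, so the best model for each learner depends on the models of the others. Tong et al. (2018) formalized this for linear regression as a multi-learner Stackelberg game. They regarded its cost functions as intractable and solved a surrogate game, and the exact algorithms found since then handle a single learner. We study the original game. We give a polynomial-time algorithm that finds an exact symmetric equilibrium whenever one exists, for any number of learners and any attack strength. For a fixed number of learners it also handles asymmetric equilibria, even when the learners have different labels. For many learners with different labels, we show that finding an approximate equilibrium is PPAD-hard. If each learner holds its own sample, deciding whether an equilibrium exists is complete for the existential theory of the reals.

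## 1. Introduction

A spammer or malware author usually prepares one input and uses it against many organizations, each of which trains its own detector. The input is tuned to all of the detectors together. An organization that changes its model therefore changes the data seen by every other organization.

Tong et al. (2018) captured this in the *Multi-Learner Stackelberg Game* (MLSG). Several learners choose linear regression models, and an attacker then makes one manipulation aimed at all of them. A learner's cost is a nonconvex rational function of all the models. Tong et al. replaced it by a convex quartic and computed the equilibrium of the resulting game. Their quartic bounds the true cost only up to an unquantified additive constant, so it does not tell us how much a learner could gain by deviating. Whether equilibria of the MLSG itself can be computed was left unanswered.

We make three contributions.

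1. **Exact algorithms.** In the setting of Tong et al., with unconstrained or norm-bounded models, we decide in polynomial time whether a symmetric equilibrium exists, and compute one if so. The dimension, the number of learners, and the attack's cost and probability are arbitrary. For a fixed number of learners we do the same for arbitrary equilibria, and the labels may differ between learners (Theorem 1). If models are unconstrained and every instance is attacked, the samples may differ too (Theorem 2).

2. **Hardness of approximation.** Suppose that many learners share the features and differ only in their labels. For every fixed positive attack probability, finding an approximate equilibrium is then PPAD-hard, even on instances that have an exact one (Theorem 3). Unless PPAD has polynomial-time algorithms, no efficiently solvable surrogate achieves inverse-polynomial accuracy on all such games.

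3. **The complexity of existence.** When each learner has its own sample, deciding whether an equilibrium exists is ∃ℝ-complete, and in particular NP-hard (Theorem 4). This holds although each learner can reach zero loss against any choice by the others.

The algorithms rest on a structural fact: the span of the equilibrium models is almost invariant under the Gram matrix of the features. The difficulty in the lower bounds is that a reduction cannot choose how the learners interact. They are all coupled through the same attacker, who treats them alike.

**Related Work** Stackelberg prediction games are due to Brückner & Scheffer (2011). For one least-squares learner, with every instance attacked, Bishop et al. (2020) found the global optimum in polynomial time. Faster methods were given by Wang et al. (2021; 2022) and Wei et al. (2026). Our Lemma 2 adapts the spherical change of variables of Wang et al. (2022), and Theorem 2 extends polynomial solvability from one learner to any fixed number.

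Games with several leaders need not have equilibria (Pang & Fukushima, 2005), and existence is hard to decide when leaders solve general constrained bilevel programs (Carvalho et al., 2024). In multi-agent performative prediction, Narang et al. (2023) compute equilibria under monotonicity assumptions, and Piliouras & Yu (2023) study learning dynamics. Anagnostides et al. (2026) prove that performative stability is PPAD-hard by encoding the hard instance in the map from models to distributions. In the MLSG that map is prescribed.

Covering critical points by a few low-dimensional rational families is an idea of Barvinok (1993) and Grigoriev & Pasechnik (2005), who treat existential problems. An equilibrium also involves a universal quantifier over high-dimensional deviations, which Lemmas 3 and 4 allow us to handle. Our reductions start from problems of Deligkas et al. (2022) and Abrahamsen et al. (2022).

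## 2. Model

### 2.1. Modeling the Players

There are $n$ learners. Learner $i$ holds a sample $X_i\in\mathbb R^{m_i\times d}$ with labels $y_i$. It chooses a model $\theta_i$ in the Euclidean ball $\mathbb B_R\subseteq\mathbb R^d$ of radius $R\in(0,\infty]$ about the origin. We write $\Theta=[\theta_1,\dots,\theta_n]$ for the profile of models.

The attacker observes $\Theta$ and has a target $z$ for each instance $x$. With probability $\beta\in[0,1]$, it replaces $x$ by the vector $x'$ that minimizes
$$\sum_{j=1}^n(\theta_j^\top x'-z)^2+\lambda\|x'-x\|^2,$$
where $\lambda>0$. As in Lemma 1 of Tong et al. (2018), the first-order condition gives
$$x'=A^{-1}(\lambda x+zs),\qquad A=\lambda I+\Theta\Theta^\top,\qquad s=\sum_j\theta_j.$$
Learner $i$ thus predicts $w_i^\top x+a_iz$ on an attacked instance, where
$$w_i=\lambda A^{-1}\theta_i,\qquad a_i=s^\top A^{-1}\theta_i.$$
If $z_i$ lists the targets for the rows of $X_i$, the cost of learner $i$ is
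$$c_i(\Theta)=\beta\|X_iw_i+a_iz_i-y_i\|^2+(1-\beta)\|X_i\theta_i-y_i\|^2.\tag{1}$$

We distinguish three nested settings.

- *Identical data:* all learners have the same $(X,y,z)$. This is the setting of Tong et al.
- *Shared features:* $X$ and $z$ are common, and the labels $y_i$ may differ.
- *Private samples:* the triples $(X_i,y_i,z_i)$ are arbitrary.

### 2.2. The Multi-Learner Stackelberg Game

**Definition 1** (Equilibrium). A profile in $\mathbb B_R^n$ is an *$\varepsilon$-equilibrium* if no learner can lower its cost by more than $\varepsilon$ by switching to another model in $\mathbb B_R$. For the costs (1), a $0$-equilibrium is a *Multi-Learner Stackelberg Equilibrium* (MLSE). It is *symmetric* if all its models are equal.

Inputs are rational, and running time is measured in bit operations. An exact output consists of real algebraic numbers, whose digits can be computed in polynomial time. The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations. It contains NP.

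We use two known results, in which polynomials are given by their full lists of coefficients.

**Fact 1** (Basu et al., 2006). *For first-order formulas over the reals with a fixed total number of variables, one can decide satisfiability and compute a satisfying assignment in polynomial time.*

**Fact 2** (Grigoriev & Pasechnik, 2005, Theorem 1.2). *Fix $k$. Let $Q_1,\dots,Q_k$ be polynomials of degree at most two in any number of variables. A system of at most $k$ polynomial equations and inequalities in $Q_1,\dots,Q_k$ can be tested for feasibility, and solved if feasible, in polynomial time. For real coefficients this takes polynomially many arithmetic operations and comparisons.*

The cited theorem concerns one equation. The form above follows by adding slack variables and summing squares.

## 3. Theoretical Analysis

### 3.1. Geometry of the Attack

Let $W=[w_1,\dots,w_n]$ and $a=(a_1,\dots,a_n)^\top$, and let $\mathbf 1$ be the all-ones vector.

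**Lemma 1.** *The matrix $Q=\lambda(\lambda I+\Theta^\top\Theta)^{-1}$ is positive definite, and*
$$W=\Theta Q,\qquad a=\mathbf 1-Q\mathbf 1,\qquad W^\top W=\lambda(Q-Q^2).$$

*Proof.* The first identity follows from $A\Theta=\Theta(\lambda I+\Theta^\top\Theta)$. It gives $a=Q\Theta^\top\Theta\mathbf 1/\lambda$ and $W^\top W=Q\Theta^\top\Theta Q$. Now substitute $\Theta^\top\Theta=\lambda(Q^{-1}-I)$. ∎

Let $A_{-i}=A-\theta_i\theta_i^\top$ and $s_{-i}=s-\theta_i$. These do not depend on $\theta_i$.

**Lemma 2** (Outcomes of One Learner). *Fix the other learners' models, and put*
$$q=\theta_i^\top A_{-i}^{-1}\theta_i,\qquad v=\frac{A_{-i}^{-1}\theta_i}{1+q},\qquad t=\frac q{1+q}.$$
*Then $w_i=\lambda v$ and $a_i=s_{-i}^\top v+t$. As $\theta_i$ ranges over $\mathbb R^d$, the pair $(v,t)$ ranges over the ellipsoid $v^\top A_{-i}v=t(1-t)$ with the point $(0,1)$ removed.*

*Proof.* The Sherman–Morrison formula gives $A^{-1}\theta_i=v$, and $\theta_i^\top v=t$. This proves the two identities. Both sides of the ellipsoid equation equal $q/(1+q)^2$. Conversely, a point of the ellipsoid other than $(0,1)$ has $t<1$ and comes from $\theta_i=A_{-i}v/(1-t)$. ∎

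### 3.2. Structure of Equilibria with Shared Features

In this subsection $X$ and $z$ are common, and each $y_i$ is one of $k$ given vectors $y^{(1)},\dots,y^{(k)}$. Let
$$H=X^\top X,\qquad B=X^\top[z,y^{(1)},\dots,y^{(k)}].$$
By Lemma 1, every cost is a smooth function of $\Theta^\top H\Theta$, $\Theta^\top\Theta$ and $B^\top\Theta$. We write $\operatorname{span}(\cdot)$ for the span of all columns of the listed matrices.

**Lemma 3** (Almost Invariance).

1. *At every MLSE, $\operatorname{span}(H\Theta)\subseteq\operatorname{span}(\Theta,B)$.*
2. *Let $\Theta$ be any profile, and let $\mathcal U\supseteq\operatorname{span}(\Theta,B)$ be an $H$-invariant subspace. A learner with a profitable deviation in $\mathcal U$ has a profitable deviation $\varphi\in\mathcal U$ such that $H\varphi\in\operatorname{span}(\varphi,\Theta,H\Theta,B)$.*

*Proof.* Let $q_i$ be the $i$th column of $Q$. The terms of $c_i$ that contain $H$ are
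$$\beta\,q_i^\top\Theta^\top H\Theta\,q_i+(1-\beta)\theta_i^\top H\theta_i.$$
Differentiating through $\Theta^\top\Theta$ or $B^\top\Theta$ produces vectors in $\operatorname{span}(\Theta,B)$. Hence
$$\nabla_{\theta_i}c_i-2H\Theta M e_i\in\operatorname{span}(\Theta,B),\qquad M=(1-\beta)I+\beta QD,\tag{2}$$
where $D=\operatorname{diag}(Q_{11},\dots,Q_{nn})$ and $e_i$ is the $i$th unit vector. The matrix $M=((1-\beta)D^{-1}+\beta Q)D$ is a product of two positive definite matrices, so it is invertible. Its diagonal entries are positive.

At an MLSE, each $\nabla_{\theta_i}c_i$ is a multiple of $\theta_i$ by the Lagrange condition for a ball. So the columns of $H\Theta M$ lie in $\operatorname{span}(\Theta,B)$, which proves part 1.

For part 2, let $\varphi_0\in\mathcal U$ be a profitable deviation. If $\varphi_0=0$ we are done. Otherwise let $\varphi$ minimize the learner's cost over the ball of radius $\|\varphi_0\|$ in $\mathcal U$. Apply (2) to the profile after this deviation. The gradient lies in $\mathcal U$, so the Lagrange condition makes it a multiple of $\varphi$. The coefficient of $H\varphi$ in (2) is nonzero, and we can solve for $H\varphi$. ∎

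Lemma 3 gives linear equations with few unknown coefficients. These equations can have large solution spaces when $H$ has repeated eigenvalues. The next lemma removes that obstacle.

Call an orthogonal matrix a *symmetry* if it commutes with $H$ and fixes the columns of $B$. Applying a symmetry to all models preserves their norms and all costs.

**Lemma 4** (Bounded Multiplicity). *One can compute in polynomial time a rational basis of an $H$-invariant subspace $\mathcal U\supseteq\operatorname{span}(B)$ with the following properties.*

1. *Each eigenvalue of $H$ has multiplicity at most $3k+3$ on $\mathcal U$.*
2. *Any $k$ vectors can be moved into $\mathcal U$ by one symmetry.*
3. *Given $k$ vectors in $\mathcal U$, any further vector can be moved into $\mathcal U$ by a symmetry that fixes those $k$.*

*Proof.* For a vector $g$, the space $\mathcal K(g)=\operatorname{span}(g,Hg,\dots,H^{d-1}g)$ is spanned by the projections of $g$ onto the eigenspaces of $H$. Start with the sum of $\mathcal K(b)$ over the $k+1$ columns $b$ of $B$. Repeat the following step $2k+2$ times: add $\mathcal K(g_t)$, where $g_t=(1,t,\dots,t^{d-1})^\top$ and $t\in\{0,\dots,d^2\}$ maximizes the resulting dimension.

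Consider an eigenspace $E$ not yet contained in $\mathcal U$, and choose a nonzero $e\in E\cap\mathcal U^\perp$. A step raises $\dim(\mathcal U\cap E)$ by at most one. It does raise it if $e^\top g_t\neq0$, which fails for fewer than $d$ values of $t$. There are at most $d$ eigenspaces, so some $t$ works for all of them, and therefore the maximizing $t$ does. At the end,
$$\min\{\dim E,\,2k+2\}\le\dim(\mathcal U\cap E)\le3k+3.$$

The upper bound is part 1. For parts 2 and 3, work in each eigenspace $E$ separately. The projections onto $E$ of $B$ and of the given vectors span a space of dimension at most $\dim(\mathcal U\cap E)$. The projections that must stay fixed already lie in $\mathcal U\cap E$. Some orthogonal map of $E$ therefore fixes these and carries the others into $\mathcal U\cap E$. The direct sum of these maps is the required symmetry. ∎

## 4. Computing the Equilibrium

**Theorem 1** (Shared Features). *Fix $k$. Consider a game with shared features and arbitrary $\beta,\lambda,R$. Suppose the learners are partitioned into $k$ groups, with equal labels within each group and group sizes given in binary. One can decide in polynomial time whether there is an MLSE in which members of a group use the same model, and compute one exactly if there is.*

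With $k=1$, this finds a symmetric MLSE for any number of learners with identical data. With $k=n$, it finds an unrestricted MLSE for any fixed number of learners.

*Proof.* Let $\bar\Theta\in\mathbb R^{d\times k}$ list the models of the groups, and compute $\mathcal U$ from Lemma 4. By parts 2 and 3 of that lemma, we may restrict both the models and the deviations to $\mathcal U$.

*Rational charts.* Consider a linear system $L\xi=b$ whose kernel has dimension at most $r$. Some set $J$ of at most $r$ coordinates determines every kernel vector. Let $I_J$ be the projection onto these coordinates. Then $L^\top L+I_J$ is positive definite, and every solution satisfies
$$\xi=(L^\top L+I_J)^{-1}(L^\top b+I_J\xi).\tag{3}$$
Suppose $L$ and $b$ depend rationally on some parameters. For each $J$, the right side of (3) is a rational map of those parameters and of $\xi_J$, defined where the determinant is nonzero. We call it a *chart*. If the kernel always has dimension at most a constant $r$, then polynomially many charts cover all solutions for all parameter values.

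*Charts for equilibria.* By Lemma 3, an MLSE satisfies
$$H\bar\Theta-\bar\Theta T=BS\tag{4}$$
for some $T\in\mathbb R^{k\times k}$ and $S\in\mathbb R^{(k+1)\times k}$. Regard (4) as a linear system for $\bar\Theta\in\mathcal U^k$. In an eigenbasis of $H$ on $\mathcal U$, the homogeneous system splits into one equation $u^\top(\sigma I-T)=0$ for each basis vector, where $\sigma$ is its eigenvalue. The dimensions of $\ker(\sigma I-T)$ over distinct $\sigma$ sum to at most $k$. So the kernel of (4) has dimension at most $k(3k+3)$, whatever $T$ is.

Writing (4) in the rational basis of $\mathcal U$ now gives polynomially many charts $\bar\Theta(p)$, each with $O(k^2)$ parameters $p$. Together they contain every MLSE in $\mathcal U$ that is constant on groups.

*Charts for deviations.* By Lemma 3, it suffices to test deviations $\varphi\in\mathcal U$ that solve
$$(H-\gamma I)\varphi=\bar\Theta\alpha+H\bar\Theta\alpha'+B\alpha''$$
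for some scalar $\gamma$ and vectors $\alpha,\alpha',\alpha''$. This system has kernel of dimension at most $3k+3$. We obtain polynomially many charts $\varphi(p,p')$ with $O(k)$ further parameters $p'$.

*The test.* For each chart $\bar\Theta(p)$, form the formula which says:

- $\bar\Theta(p)$ is defined and its columns lie in $\mathbb B_R$;
- for all $p'$, every deviation chart and every group, if $\varphi(p,p')$ is defined and lies in $\mathbb B_R$, then a single member of the group does not gain by switching to it.

By the above, the formula holds at $p$ exactly when $\bar\Theta(p)$ is an MLSE. It has $O(k^2)$ variables, and the group sizes enter only as coefficients of $A$ and $s$. Its polynomials arise from (1) and (3) through a bounded number of nested matrix inversions and products. They have polynomial degree and bit size, and can be computed by interpolation. Fact 1 completes the proof. ∎

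With private samples there is no common matrix $H$. When every instance is attacked, we can use a certificate of global optimality instead.

**Theorem 2** (Private Samples). *Fix $n$, and let $\beta=1$ and $R=\infty$. For games with private samples, one can decide in polynomial time whether an MLSE exists, and compute one exactly if it does.*

*Proof.* Let $\xi_i=(A^{-1}\theta_i,a_i)\in\mathbb R^{d+1}$ and $K_i=[\lambda X_i,z_i]$, so that $c_i=\|K_i\xi_i-y_i\|^2$. Put $g_i=(-s_{-i},1)$ and $E=\operatorname{diag}(I_d,0)$. Let $C_i$ have the $n$ columns $g_i$ and $(\theta_j,0)$ for $j\ne i$, and let $G_i=\lambda E+C_iC_i^\top\succ0$.

By Lemma 2, the values of $\xi_i$ available to learner $i$ form a dense subset of the ellipsoid $\xi^\top G_i\xi=g_i^\top\xi$. A point of an ellipsoid minimizes a quadratic over it if and only if, for some multiplier, the Lagrangian is stationary there and convex (Moré, 1993). So $\theta_i$ is a best response if and only if some $\mu_i\in\mathbb R$ satisfies
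$$K_i^\top(K_i\xi_i-y_i)+\mu_i(G_i\xi_i-g_i/2)=0,\qquad K_i^\top K_i+\mu_iG_i\succeq0.\tag{5}$$

Enumerate which multipliers are negative. For $\mu_i\ge0$, the matrix inequality is automatic. For $\mu_i<0$, let $S_i=K_i^\top K_i+\mu_i\lambda E$. By the Schur complement, the inequality holds if and only if $S_i\succeq0$ and some $Z_i\in\mathbb R^{(d+1)\times n}$ satisfies
$$S_iZ_i=C_i,\qquad I_n+\mu_iZ_i^\top C_i\succeq0.\tag{6}$$
The condition $S_i\succeq0$ says that $\mu_i$ is at least a threshold that depends only on the data. This threshold is an eigenvalue of a rational matrix. We represent it by one more variable, constrained by a characteristic polynomial and an isolating interval.

The unknowns are now a fixed number of scalars and a fixed number of vectors: the $\theta_i$, the $\xi_i$, and the columns of the $Z_i$. Write the definition of $\xi_i=(v_i,a_i)$ as $Av_i=\theta_i$ and $a_i=s^\top v_i$. Each vector equation here and in (5) and (6) sets to zero a combination of a fixed number of known affine images of the unknowns. Its coefficients are polynomials in the scalars and in inner products of such images.

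Replace each vector equation by the vanishing of its squared norm, and replace the inequality in (6) by the nonnegativity of its principal minors. We get a fixed number of polynomial conditions on a fixed number of scalars and inner products. Fact 2 applies. ∎

## 5. Hardness Analysis

We now let the number of distinct learners grow.

### 5.1. Learners That Differ Only in Their Labels

We first put a PPAD-hard problem into a convenient form. A *cubic system* has variables $x_1,\dots,x_N$, divided into two sides, and constraints
$$\Big|x_i^3-\sum_jM_{ij}x_j-b_i\Big|\le0.01\qquad(i=1,\dots,N).\tag{7}$$
We require $\sum_j|M_{ij}|\le2$ and $|b_i|\le1$, and $M_{ij}=0$ whenever $i$ and $j$ are on the same side.

**Lemma 5.** *Solving a cubic system is PPAD-hard.*

*Proof.* We reduce from PURE-CIRCUIT, which is PPAD-complete (Deligkas et al., 2022). Each node is an output of exactly one gate and must receive a value in $\{0,1,\bot\}$. There are two kinds of gate.

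- A NOR gate must output 1 if both inputs are 0, and 0 if either input is 1.
- A PURIFY gate has one input and two outputs, at least one of which must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

Give each node $v$ two variables $x_v',x_v$ on opposite sides, with constraints $(x'_v)^3\approx L_v$ and $x_v^3\approx x'_v$. For a NOR gate with inputs $u,u'$, let $L_v=-x_u-x_{u'}-1$. For the two outputs of a PURIFY gate with input $u$, let $L_v=x_u\pm0.45$. Read $x_v\ge0.9$ as 1, $x_v\le-0.9$ as 0, and anything else as $\bot$.

In a solution, the largest magnitude $\chi$ of a variable satisfies $\chi^3\le2\chi+1.01$, so $\chi\le1.7$. Hence $|x_v|\le1.71^{1/3}<1.2$. If $L_v\ge0.45$, then $x'_v\ge0.76$ and $x_v\ge0.9$. The symmetric statement holds for $L_v\le-0.45$.

A NOR gate has $L_v\ge0.8$ if both inputs read 0, and $L_v\le-0.7$ if one reads 1. A PURIFY gate always has an output with $|L_v|\ge0.45$. If its input reads 0 or 1, both outputs have this property, with the correct sign. So all gates are satisfied. ∎

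We embed (7) in a *reference game*, which we later realize as an MLSG up to a small error. Its costs are
$$\hat c_i=(\theta_i-\eta_i)^\top\Gamma^{-1}(\theta_i-\eta_i)+\frac1\kappa(\kappa s^\top\theta_i-\tau_i)^2.\tag{8}$$
Only $\eta_i\in\mathbb R^d$ and $\tau_i\in\mathbb R$ depend on the learner. The matrix $\Gamma$ is diagonal, and each feature has a *type* $\nu\in\{1,4,9\}$, which is its diagonal entry. Define
$$\vartheta_i(h)=(I+h\Gamma)^{-1}\eta_i.$$
This is the ridge path of learner $i$. At equilibrium, the learners that represent variables will lie near their ridge paths, and their positions $h_i$ will encode the $x_i$.

The construction has integer parameters
$$\delta^{-1},\ P,\ \kappa,\ \Lambda,\ R,\ \rho^{-1},\ \varepsilon^{-1},\ \lambda.$$
They are chosen in this order, each as a sufficiently large polynomial in $N$ and its predecessors. We write $\operatorname{poly}(\cdot)$ for a quantity bounded in absolute value by a fixed polynomial. There are $n=N+\kappa$ learners, of three kinds. Entries of $\eta_i$ that are not specified are zero.

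**Gate learners $1,\dots,N$.** Let $h_i^\circ=1$ on the first side of the cubic system and $h_i^\circ=2$ on the second. Each gate learner has three features of its own, one of each type, on which $\eta_i$ equals 1.

For each pair with $h_i^\circ=1$ and $h_j^\circ=2$, add two features, of types 1 and 4. On these $\eta_i$ has entries $1,1$ and $\eta_j$ has entries $\omega_1,\omega_4$. Then
$$\vartheta_i(h_i)^\top\vartheta_j(h_j)=\sum_{\nu\in\{1,4\}}\frac{\omega_\nu}{(1+\nu h_i)(1+\nu h_j)}.$$
The gradient of this function at $(1,2)$ is $-\omega_1(\tfrac1{12},\tfrac1{18})-\omega_4(\tfrac4{225},\tfrac4{405})$. The two vectors are independent, so we can choose bounded rationals $\omega_1,\omega_4$ that make the gradient $(M_{ji},M_{ij})$. This is how a symmetric inner product carries a directed influence. The function
$$\Phi_i(h_1,\dots,h_N)=\vartheta_i(h_i)^\top\sum_{j=1}^N\vartheta_j(h_j)-h_i$$
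now satisfies $\partial_j\Phi_i(h^\circ)=M_{ij}$ for $j\ne i$.

Choose $\ell_i(h)=\alpha_i+\alpha'_i/(1+h)$ with $\ell_i(h_i^\circ)=-\Phi_i(h^\circ)$ and $\ell_i'(h_i^\circ)=-\partial_i\Phi_i(h^\circ)$. With $D(h)=(1+h)(1+4h)(1+9h)$, let
$$g_i(h)=\ell_i(h)+\delta b_i-\frac{(h-h_i^\circ)^3}{\delta^2}\cdot\frac{D(h_i^\circ)}{D(h)}.\tag{9}$$
Define $\tau_i$ and $\gamma_{i\nu}$ by the partial fraction expansion
$$g_i(h)=-\tau_i+\sum_{\nu\in\{1,4,9\}}\frac{\gamma_{i\nu}}{1+\nu h}.$$

**The anchor, learner 0.** On gate learner $i$'s own feature of type $\nu$, the entry of $\eta_0$ is $(1+\nu)\gamma_{i\nu}$. Thus
$$\vartheta_0(1)^\top\vartheta_i(h)=g_i(h)+\tau_i.\tag{10}$$
Add one more feature, of type 1, on which $\eta_0$ equals $P$, and let $\tau_0=P^2/4$. This will hold the anchor near $\vartheta_0(1)$.

**Absorbers.** The remaining $\kappa-1$ learners have $\eta=0$ and $\tau=-\Lambda$. They will cancel almost all of the sum $s$.

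Let $r_i=4\|\eta_i\|+3|\tau_i|+3$, and take $R\ge1+\max_ir_i$.

**Lemma 6.** *Suppose a profile and numbers $h_i\ge-1/12$ satisfy the following for every learner $i$:*

1. *$\|\theta_i\|\le r_i$;*
2. *$\|\Gamma^{-1}(\theta_i-\eta_i)+h_i(s+\theta_i)\|\le\rho$;*
3. *$\kappa s^\top\theta_i-\tau_i\le h_i$, with equality if $h_i>0$.*

*Then all $h_i$ are positive, and $x_i=(h_i-h_i^\circ)/\delta$, for $i=1,\dots,N$, solves (7).*

*Proof.* Let $\Psi(h)=h\Gamma(I+h\Gamma)^{-1}$. For $h\ge-1/12$ we have $\|(I+h\Gamma)^{-1}\|\le4$ and $\|\Psi(h)\|\le3$. Condition 2 and the choice of $\rho$ give
$$\theta_i=\vartheta_i(h_i)-\Psi(h_i)s+e_i,\qquad\|e_i\|\le36\rho\le\frac1{\kappa^2nR}.\tag{11}$$

*Step 1: the absorbers.* Suppose an absorber $j$ has $h_j\le0$. Then $\Psi(h_j)\preceq0$, so (11) and $\|s\|\le nR$ give $\kappa s^\top\theta_j\ge-1$. This contradicts condition 3. Hence all absorbers have $h_j>0$ and $0\preceq\Psi(h_j)\preceq I$.

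Let $u=\sum_{i=0}^N\theta_i$ and $L=\sum_{i=0}^Nr_i$. Note that $L=\operatorname{poly}(N,\delta^{-1},P)$ does not depend on $\kappa$ or $\Lambda$. Summing (11) over the absorbers $j$ gives
$$\Big(I+\sum_j\Psi(h_j)\Big)s=u+\sum_je_j.\tag{12}$$
So $\|s\|\le L+1$, and each absorber has $\|\theta_j\|\le L+2$. By condition 3, $h_j\ge\Lambda-\kappa(L+2)^2\ge\Lambda/2$, and therefore $\|I-\Psi(h_j)\|\le2/\Lambda$. Returning to (12),
$$\|\kappa s-u\|\le\frac1\kappa+\frac{2\kappa(L+1)}\Lambda\le\frac2\kappa.$$
In particular $\|s\|\le(L+2)/\kappa$, and (11) gives $\|\theta_i-\vartheta_i(h_i)\|=O(L/\kappa)$. For $0\le i\le N$ we conclude that
$$\Big|\kappa s^\top\theta_i-\vartheta_i(h_i)^\top\sum_{j=0}^N\vartheta_j(h_j)\Big|=O(NL^2/\kappa)\le\delta^2.\tag{13}$$

*Step 2: the anchor.* Apart from $P$, every entry of $\eta_0,\dots,\eta_N$ is $\operatorname{poly}(N,\delta^{-1})$. By (13),
$$\kappa s^\top\theta_0-\tau_0=P^2\big((1+h_0)^{-2}-\tfrac14\big)+\operatorname{poly}(N,\delta^{-1}).$$
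This would be positive if $h_0\le0$, contradicting condition 3. So $h_0>0$, and equality in condition 3 gives
$$h_0-P^2\big((1+h_0)^{-2}-\tfrac14\big)=\operatorname{poly}(N,\delta^{-1}).$$
The left side is increasing in $h_0$, equals 1 at $h_0=1$, and has slope at least $P^2/32$ on $(0,3]$. Thus $|h_0-1|\le\operatorname{poly}(N,\delta^{-1})/P^2$.

No gate learner has a nonzero entry of $\eta_i$ on the feature that carries $P$. Replacing $h_0$ by 1 therefore changes $\vartheta_0(h_0)^\top\vartheta_i(h_i)$ by at most $\delta^2$.

*Step 3: the gate learners.* Let $F_i=\Phi_i(h_1,\dots,h_N)+g_i(h_i)$. By (10), (13), Step 2 and condition 3,
$$F_i\le2\delta^2,\qquad\text{and}\qquad|F_i|\le2\delta^2\ \text{ if }h_i>0.\tag{14}$$
On $[-1/12,\infty)^N$, the functions $\Phi_i+h_i$ and $\ell_i$ and their first two derivatives are $\operatorname{poly}(N)$.

If $h_i\le h_i^\circ-\frac12$, the cubic term in (9) contributes at least $\delta^{-2}/8$, contradicting (14). If $h_i\ge h_i^\circ+\frac12$, it contributes at most $-\Omega(\delta^{-2})$, because each factor $(h-h_i^\circ)/(1+\nu h)$ is increasing. This also contradicts (14). Hence $|h_i-h_i^\circ|<\frac12$, and in particular $h_i>0$.

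On this range, the ratio $D(h_i^\circ)/D(h_i)$ is bounded below by a positive constant and equals $1+O(\delta|x_i|)$. Dividing (14) by $\delta$ gives
$$x_i^3\,\frac{D(h_i^\circ)}{D(h_i)}=\frac{\Phi_i+\ell_i}{\delta}+b_i+O(\delta).\tag{15}$$
The function $\Phi_i+\ell_i$ vanishes at $h^\circ$, and its gradient there is the $i$th row of $M$. Let $\chi=\max_i|x_i|$. The bound on first derivatives and (15) give $\chi^3\le\operatorname{poly}(N)(\chi+1)$, so $\chi=\operatorname{poly}(N)$. Taylor's theorem then turns (15) into
$$x_i^3=\sum_jM_{ij}x_j+b_i+\delta\operatorname{poly}(N).$$
By the choice of $\delta$, the error is at most $0.01$. ∎

**Theorem 3** (Hardness of Approximation). *Fix a rational $\beta\in(0,1]$. For games with shared features, finding an $\varepsilon$-equilibrium is PPAD-hard for some inverse-polynomial $\varepsilon$. This holds on instances that have an exact MLSE, in which $R$, $\lambda$ and all data entries are polynomially bounded, and $X$ has full column rank and condition number 3.*

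*Proof.* Take $\kappa=\beta\zeta^2$, where the integer $\zeta$ is a large multiple of the denominator of $\beta$. Use $d+1$ instances:
$$X=\begin{bmatrix}\Gamma^{-1/2}\\0\end{bmatrix},\qquad z=\begin{bmatrix}0\\\lambda\zeta\end{bmatrix},\qquad y_i=\begin{bmatrix}\Gamma^{-1/2}\eta_i\\\zeta\tau_i/\kappa\end{bmatrix}.$$
We have $\lambda a_i=s^\top w_i$ and $w_i=(I+\Theta\Theta^\top/\lambda)^{-1}\theta_i$. If $w_i$ is replaced by $\theta_i$, then (1) becomes (8) plus a constant. On $\mathbb B_R^n$, the difference $w_i-\theta_i$ and its first two derivatives are $\operatorname{poly}(n,R)/\lambda$. By the choice of $\lambda$,
$$c_i=\hat c_i+\Delta_i+\text{const},\tag{16}$$
where $\Delta_i$ and its Hessian have norm at most $\varepsilon$ on $\mathbb B_R^n$.

Let $\hat c_i^+$ be (8) with $\kappa s^\top\theta_i-\tau_i$ replaced by its positive part.

*Claim.* Every $3\varepsilon$-equilibrium of $(\hat c_i)$ satisfies the hypotheses of Lemma 6 with $h_i=\kappa s^\top\theta_i-\tau_i$. So does every $3\varepsilon$-equilibrium of $(\hat c_i^+)$, with $h_i$ the positive part of this number.

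Condition 3 is immediate. Comparison with the deviation $0$ gives $\|\theta_i-\eta_i\|^2/9\le\|\eta_i\|^2+\tau_i^2+1$, which implies condition 1. Every step of length at most 1 from $\theta_i$ is therefore feasible. The vector in condition 2 is half the gradient of the cost in $\theta_i$, and this gradient has Lipschitz constant $\operatorname{poly}(n,R)$. If condition 2 failed, a gradient step would gain at least $\rho^2/\operatorname{poly}(n,R)>3\varepsilon$.

It remains to show $h_i\ge-1/12$ for the costs $\hat c_i$. There are at least two features of type 9, so some unit vector $e$ supported on these features is orthogonal to $s+\theta_i$. Moving to $\theta_i+te$ raises $s^\top\theta_i$ by exactly $t^2$. For a suitable sign of $t$, the cost changes by at most
$$(1/9+2h_i)t^2+\kappa t^4.$$
If $h_i<-1/12$, then $t^2=1/(36\kappa)$ gains at least $1/(1296\kappa)>3\varepsilon$. This proves the claim.

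By (16), an $\varepsilon$-equilibrium of the MLSG is a $3\varepsilon$-equilibrium of $(\hat c_i)$. The claim and Lemma 6 turn it into a solution of (7), and Lemma 5 gives the hardness.

Finally, we show that an exact MLSE exists. The function $s^\top\theta_i=\|\theta_i\|^2+s_{-i}^\top\theta_i$ is convex in $\theta_i$. So $\hat c_i^+$ is $\frac29$-strongly convex in $\theta_i$, and $\hat c_i^++\Delta_i$ is convex in $\theta_i$. A game on compact convex sets with continuous costs, each convex in the player's own action, has an equilibrium (Rosen, 1965). Let $\Theta$ be one for the costs $\hat c_i^++\Delta_i$.

It is a $2\varepsilon$-equilibrium of $(\hat c_i^+)$, so Lemma 6 gives $h_i>0$ for all $i$. Thus $\hat c_i=\hat c_i^+$ at $\Theta$, while $\hat c_i\ge\hat c_i^+$ everywhere. By (16), $\Theta$ is an MLSE. ∎

### 5.2. Learners with Private Samples

Let $\beta=\lambda=1$ and $R=\infty$. Given nonzero rational subspaces $V_1,\dots,V_n\subseteq\mathbb R^d$, define their *subspace game* as follows. The sample of learner $i$ contains a basis of $V_i^\perp$, with labels and targets 0. It also contains the instance $x=0$, with label 1 and target 2. Thus
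$$c_i=\|X_iw_i\|^2+(2a_i-1)^2,\qquad\ker X_i=V_i.$$

**Lemma 7.** *In a subspace game, each learner can attain cost zero against any models of the others. An MLSE exists if and only if there is a matrix $U=[u_1,\dots,u_n]$ with*
$$u_i\in V_i\ \text{ for all }i,\qquad\|U\|_{\mathrm{op}}\le1,\qquad U^\top U\mathbf 1=\mathbf 1.\tag{17}$$

*Proof.* Take a nonzero $v\in V_i$ and let $\theta_i=rA_{-i}v$. By Lemma 2, $w_i$ is a multiple of $v$. As $r$ grows from 0 to $\infty$, the coefficient $a_i$ starts at 0 and tends to 1. Some $r$ gives $a_i=\frac12$, and hence cost zero. So the MLSE are exactly the profiles with $w_i\in V_i$ and $a_i=\frac12$ for all $i$.

At such a profile, Lemma 1 gives $Q\mathbf 1=\frac12\mathbf 1$. Then $U=2W$ has $U^\top U=4(Q-Q^2)\preceq I$ and satisfies (17).

Conversely, given $U$, define
$$Q=\tfrac12\big(I+(I-U^\top U)^{1/2}\big),\qquad\Theta=\tfrac12UQ^{-1}.$$
Then $Q-Q^2=U^\top U/4$, so $\Theta^\top\Theta=Q^{-1}-I$. Thus $Q$ is the matrix of Lemma 1 for this profile, and $W=U/2$. Since $(I-U^\top U)\mathbf 1=0$, we have $Q\mathbf 1=\frac12\mathbf 1$, and so $a=\frac12\mathbf 1$. ∎

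**Theorem 4** (Complexity of Existence). *Deciding whether a game with private samples has an MLSE is ∃ℝ-complete. It is ∃ℝ-hard already for subspace games.*

*Proof. Membership.* A problem is in ∃ℝ if it has a real certificate that can be checked in polynomial time on a real RAM (Erickson et al., 2020). Use $\Theta$ as the certificate. For learner $i$, compute $Y=(\lambda X_i+z_is_{-i}^\top)A_{-i}^{-1}$. By Lemma 2, the cost of a deviation $\varphi$ is a rational function, of constant degree, of
$$\varphi^\top A_{-i}^{-1}\varphi,\quad\|Y\varphi\|^2,\quad z_i^\top Y\varphi,\quad y_i^\top Y\varphi,\quad\|X_i\varphi-y_i\|^2.$$
Feasibility depends only on $\|\varphi\|^2$. Fact 2 decides whether a profitable deviation exists.

*A problem about spheres.* The following problem is ∃ℝ-complete (Abrahamsen et al., 2022): decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$.

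We rewrite it as a system of affine equations in unit vectors $p_1,\dots,p_r\in\mathbb R^3$. Represent each variable as $\frac54+\frac34\alpha$, where $\alpha$ is the first coordinate of a unit vector of its own. For an equation $xy=1$, introduce two unit vectors constrained to have the forms
$$\Big(\frac{x+y}4,\,0,\,\gamma\Big)\quad\text{and}\quad\Big(\frac{x-y}4,\,\frac12,\,\gamma\Big).$$
Since $0\le x+y\le4$, a common $\gamma$ exists exactly when $xy=1$. Reserve $p_1$ for the equation $p_1=(1,0,0)$.

*The subspaces.* Take orthonormal coordinate vectors $g,e_1,\dots,e_r$ and further three-dimensional coordinate blocks $Y_1,\dots,Y_r$. For a vector $S$ in their span, write $t_j$ for its $e_j$-coordinate and $v_j$ for its component in $Y_j$. Consider these homogeneous equations:

- $t_j=t_1$ for each $j>1$;
- $\alpha_0t_1+\sum_j\alpha_j^\top v_j=0$ for each affine equation $\alpha_0+\sum_j\alpha_j^\top p_j=0$.

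Write them as $b_l^\top S=0$ for $l=1,\dots,L$. Let $n=r+2L$, and scale so that $\sum_l\|b_l\|^2\le1/(3n)$. Add a new coordinate vector $f_l$ for each equation. The $n$ subspaces are
$$V_j=\operatorname{span}(g+e_j)\oplus Y_j\quad(j\le r),\qquad V_l^\pm=\operatorname{span}(f_l\pm b_l)\quad(l\le L).$$

*From an equilibrium to a solution.* Suppose $U$ satisfies (17), and let $S=U\mathbf 1$. Every column of $U$ has inner product 1 with $S$, so $\|S\|^2=n$.

Fix $l$, and write the two corresponding columns as $\sigma_\pm(f_l\pm b_l)$. Let $\pi=f_l^\top S=\sigma_++\sigma_-$ and $\omega=b_l^\top S$. Then $|\omega|<1$, and
$$\sigma_+(\pi+\omega)=1,\qquad\sigma_-(\pi-\omega)=1,\qquad\sigma_+^2+\sigma_-^2=\|U^\top f_l\|^2\le1.$$
If $\pi=0$, then $|\omega|=1/|\sigma_+|\ge1$, which is impossible. The first two equations give $\pi/(\sigma_+\sigma_-)=1/\sigma_++1/\sigma_-=2\pi$. Hence
$$2\sigma_+\sigma_-=1\ge\sigma_+^2+\sigma_-^2.$$
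This forces $\sigma_+=\sigma_-$, and then $\omega=0$. So $S$ satisfies every equation $b_l^\top S=0$, and each pair of columns contributes only a multiple of $f_l$ to $S$.

Write the remaining columns as $u_j=t_j(g+e_j)+v_j$. Their coefficients $t_j,v_j$ are then the corresponding components of $S$. So all $t_j$ equal some $t$, and $v_1=(t,0,0)$. Moreover,
$$1=u_j^\top S=(r+1)t^2+\|v_j\|^2.$$
Taking $j=1$ gives $(r+2)t^2=1$, and then $\|v_j\|=|t|\ne0$ for all $j$. The vectors $p_j=v_j/t$ solve the sphere problem.

*From a solution to an equilibrium.* Given $p_1,\dots,p_r$, place $p_j$ in $Y_j$, let $t=(r+2)^{-1/2}$, and take the columns
$$u_j=t(g+e_j+p_j),\qquad u_l^\pm=(f_l\pm b_l)/\sqrt2.$$
Each $b_l$ is orthogonal to $S_0=\sum_ju_j$. The sum of all columns is $S_0+\sqrt2\sum_lf_l$, and it has inner product 1 with each column. Thus $U^\top U\mathbf 1=\mathbf 1$.

The Gram matrix of the $u_j$ is $t^2(\mathbf 1\mathbf 1^\top+2I)$. So $\sum_ju_ju_j^\top$ has eigenvalue 1 on $S_0$, and its other eigenvalues are at most $2/3$. The matrix $\sum_lb_lb_l^\top$ annihilates $S_0$ and has norm at most $1/3$. The $f_l$ are orthogonal to all $u_j$ and $b_l$. Therefore
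$$UU^\top=\sum_ju_ju_j^\top+\sum_lb_lb_l^\top+\sum_lf_lf_l^\top\preceq I.$$
So (17) holds, and Lemma 7 gives an MLSE. ∎

Theorems 2 and 4 apply to the same model. With $\beta=1$ and $R=\infty$, existence is decidable in polynomial time for each fixed number of learners, and is ∃ℝ-complete when that number is part of the input.

## 6. Conclusion

Equilibria of the multi-learner Stackelberg game can be computed without a surrogate in two cases: symmetric equilibria of any number of identical learners, and arbitrary equilibria of a fixed number of learners with shared features. Hardness appears when many learners differ. Different labels make approximate equilibria PPAD-hard to find, and different samples make existence ∃ℝ-complete.

Our algorithms assume that the action space is a ball or all of $\mathbb R^d$, and their exponents are large, so they establish tractability without being practical. Two cases remain open: asymmetric equilibria of unboundedly many identical learners, and a fixed number of learners with private samples when $0<\beta<1$.
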